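\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\widehat{\mathbb{D}}}
\newcommand{\emp}{\mathsf{P}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\deq}{\triangleq}

\begin{document}
\title{A Short Proof of the Achievability Theorems for\\
Statistical Learning Under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning agent must choose a predictor from a given class, but the training sample, or its output part, reaches it only through a finite-rate channel. Raginsky proved an achievability theorem for each of these two settings by first estimating the distribution of the data. We show that the estimation step can be dropped. Both theorems follow from one elementary inequality, applied to the rule that picks the empirically best of the first $n$ predictors. The shorter argument removes the metric entropy hypothesis from the first theorem and lowers the constant in the second from $4$ to $2$. An example shows that $2$ is optimal.
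\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(X,Y)$ be a random pair whose distribution is known only to lie in a family $\cP$. From $n$ independent copies of this pair, a learning agent wants to select a predictor of $Y$ given $X$ that is nearly the best in a prescribed class. If the data are collected at a remote site and described with a limited number of bits per sample, one must ask how much expected loss the description costs.

Raginsky \cite{Rag09} gave two answers. When the encoder sees the whole sample (Type I), zero excess loss is achievable at zero rate, provided that $\cP$ satisfies a metric entropy condition \cite[Thm.~3.1]{Rag09}. When the encoder sees only the outputs and the learner has the inputs (Type II), an excess loss of $4\DD$ is achievable \cite[Thm.~3.2]{Rag09}. Here $\DD$ is an operational distortion-rate function modeled on the work of Kramer and Savari \cite{KraSav07}. The proofs in \cite{Rag09}, which are the only ones we know of, follow a common plan. They project an empirical measure onto $\cP$ or onto a net in $\cP$, and optimize the predictor for the projection. They then return to the true distribution by triangle inequalities and the Lipschitz continuity of the minimum loss.

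The present paper proves both theorems without estimating a distribution. We list the predictors and pick the one among the first $n$ with the least empirical loss. In the Type I setting the encoder makes this choice and sends it in $\log n$ bits. In the Type II setting the learner makes it, using the reconstructed outputs. The analysis is the same single line in both cases. It involves no nets, no minimum-distance estimator and no continuity property of the minimum loss. The entropy condition and half of the constant $4$ were costs of the projection, and they disappear with it. The remaining results of \cite{Rag09} are single-letter bounds on $\DD$ itself. They play no part in the two achievability theorems, and we do not revisit them.

Our ingredients are standard. The inequality is the basic bound for empirical risk minimization, due to Vapnik and Chervonenkis (see \cite[Lemma~8.2]{DGL96}). Minimization over a growing list is the method of sieves \cite{Gre81}, also familiar from nonuniform learning \cite{BenIta94}. The closest earlier argument is in Raginsky's paper \cite{Rag07}. There the learner minimizes the empirical loss on reconstructed outputs and incurs a factor of $2$, but the encoder also sees the inputs, and both a Lipschitz-type condition and an entropy condition are imposed. Sending the index of a predictor in a shared codebook is likewise an established idea; see \cite{SZK24} and the references there. Wei, Mary and Dupraz \cite{WMD24} obtained zero excess loss at every positive rate for Type II polynomial regression in Gaussian noise. Corollary~\ref{cor:zero} below is a distribution-free counterpart for bounded losses.

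Our contribution is the observation that these tools give both theorems of \cite{Rag09} at once, in a stronger form. The complete proofs consist of (\ref{eq:compare}), (\ref{eq:key}) and the few lines under Theorems~\ref{thm:I} and~\ref{thm:II}. The rest of the paper draws consequences and shows that the resulting constant cannot be improved.

\section{Preliminaries and problem formulation}
\label{sec:prelims}

We use the model of \cite{Rag09}, which is built on Haussler's formulation of learning \cite{Hau92}. Let $\cZ = \cX \times \cY$ be a product of measurable spaces, and let $\cP$ be a family of probability measures on $\cZ$. Each predictor is identified with its loss function $f : \cZ \to \R$, and $\cF$ is the class of these functions. For a predictor $g$, the usual choices are $f(x,y) = I_{\{g(x) \neq y\}}$ in classification and $f(x,y) = (g(x)-y)^2$ in regression. Write
\[
P(f) \deq \int_\cZ f \, dP, \qquad L^*(\cF,P) \deq \inf_{f \in \cF} P(f).
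\]
The training pairs $Z_i = (X_i,Y_i)$, $1 \le i \le n$, are drawn independently from an unknown $P \in \cP$.

A \emph{scheme} specifies, for each $n$, an encoder $e_n$ with values in $\{1,\ldots,M_n\}$ and a learner with values in $\cF$. Both are deterministic measurable maps. There are two types:
\begin{itemize}
\item \emph{Type I:} the message is $J = e_n(Z^n)$, and the learner's output $\wh{f}_n$ is a function of $J$.
\item \emph{Type II:} the message is $J = e_n(Y^n)$, and $\wh{f}_n$ is a function of $(J,X^n)$.
\end{itemize}
The scheme \emph{operates at rate $R$} if $\limsup_n n^{-1} \log M_n \le R$. Its \emph{excess loss} is the random variable $P(\wh{f}_n) - L^*(\cF,P)$. A pair $(R,\Delta)$ is \emph{achievable} if some scheme operating at rate $R$ satisfies
\[
\limsup_{n \to \infty} \E_P \big[ P(\wh{f}_n) \big] \le L^*(\cF,P) + \Delta \quad \text{for all } P \in \cP.
\]

\section{Achievability theorems}
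\label{sec:achieve}

In both settings, one of the two terminals holds an empirical measure $Q$ that approximates $P$. That terminal can choose the predictor directly from $Q$, whether or not $Q$ belongs to $\cP$.

\subsection{Notation, preliminaries and assumptions}
\label{ssec:notation}

Let $\emp_{z^n} = n^{-1} \sum_{i=1}^n \delta_{z_i}$ be the empirical measure of $z^n$, and put $\| P - Q \|_\cF \deq \sup_{f \in \cF} |P(f) - Q(f)|$. The standing assumptions are those of \cite{Rag09}:
\begin{enumerate}
\item $\cF$ is a countable class of measurable functions with values in $[0,B]$, where $B < \infty$.
\item For each $P \in \cP$, some $f^* \in \cF$ attains $L^*(\cF,P)$.
\item $\cF$ is a Glivenko--Cantelli (GC) class, which means that $\| P - \emp_{Z^n} \|_\cF \to 0$ almost surely under every $P$.
\end{enumerate}

Let $P$ and $Q$ be probability measures on $\cZ$. If $f,g \in \cF$ and $Q(g) \le Q(f)$, then
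\begin{align}
P(g) - P(f) &\le [P(g) - Q(g)] + [Q(f) - P(f)] \nonumber \\
&\le 2 \| P - Q \|_\cF. \label{eq:compare}
\end{align}
Enumerate $\cF = \{f_1,f_2,\ldots\}$, with repetitions if $\cF$ is finite, and define
\[
j_n(Q) \deq \operatorname*{arg\,min}_{1 \le j \le n} Q(f_j),
\]
with ties going to the smallest index. When $Q$ is an empirical measure, this rule compares finitely many sample averages, so it is a measurable function of the sample.

Fix $P \in \cP$. For all large $n$, the minimizer $f^*$ is among $f_1,\ldots,f_n$. For these $n$ and every $Q$, (\ref{eq:compare}) gives
\begin{equation}
P\big(f_{j_n(Q)}\big) - L^*(\cF,P) \le 2 \| P - Q \|_\cF.
\label{eq:key}
\end{equation}

\subsection{Type I schemes}
\label{ssec:type_I}

Theorem~3.1 of \cite{Rag09} states that $(0,0)$ is achievable if, for some $\epsilon_n \downarrow 0$, the family $\cP$ has $\epsilon_n$-nets in $\|\cdot\|_\cF$ of cardinality $2^{o(n)}$. No such condition is needed.

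\begin{theorem}
\label{thm:I}
For every family $\cP$, the pair $(0,0)$ is achievable by a Type I scheme.
\end{theorem}

\begin{IEEEproof}
Use the following scheme:
\begin{itemize}
\item \emph{encoder:} send $J = j_n(\emp_{Z^n})$;
\item \emph{learner:} return $f_J$.
\end{itemize}
Since $M_n = n$, the rate is zero. By (\ref{eq:key}), the expected excess loss is eventually at most $2 \E_P \| P - \emp_{Z^n} \|_\cF$, which tends to zero by the GC property and bounded convergence.
\end{IEEEproof}

\smallskip
Even the GC assumption can be dropped, by using $j_k$ with $k = \lceil \sqrt{n} \rceil$ in place of $j_n$. Only $f_1,\ldots,f_k$ then enter (\ref{eq:compare}), and each $\emp_{Z^n}(f_j)$ has variance at most $B^2/(4n)$. Bounding a maximum of squares by their sum and using Jensen's inequality, we find that the expected excess loss is eventually at most
\[
2 \E_P \max_{j \le k} \big| P(f_j) - \emp_{Z^n}(f_j) \big| \le B \sqrt{k/n} \to 0.
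\]

The proof in \cite{Rag09} also yields a bound for every $n$ and every $P \in \cP$: given an $\epsilon$-net $\{P_1,\ldots,P_M\} \subset \cP$, it attains excess loss at most $4 \| P - \emp_{Z^n} \|_\cF + 2\epsilon$ with $M$ messages. Our argument improves this bound too, and needs no enumeration of $\cF$ to do so. Take as the list $g_1,\ldots,g_M$, where $g_m$ minimizes $P_m(f)$ over $\cF$. By (\ref{eq:compare}) with $Q$ a net point within $\epsilon$ of $P$, some $g_m$ has excess loss at most $2\epsilon$. By (\ref{eq:compare}) with $Q = \emp_{Z^n}$, the empirically best member of the list then has excess loss at most $2 \| P - \emp_{Z^n} \|_\cF + 2\epsilon$.

\subsection{Type II schemes}
\label{ssec:type_II}

Without the inputs, the encoder cannot evaluate empirical losses, so the choice passes to the learner. A \emph{rate-$R$ code} of length $n$ is a measurable map $\wh{Y}^n : \cY^n \to \cY^n$ taking at most $2^{nR}$ values (logarithms are binary). Given such a code, let
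\[
Q_n \deq \emp_{(X^n,\wh{Y}^n(Y^n))}
\]
be the empirical measure of the inputs paired with the reconstructed outputs. The operational distortion-rate functions of \cite{Rag09} are
\begin{align*}
\DD_n(\cP,\cF,R) &\deq \inf_{\wh{Y}^n} \, \sup_{P \in \cP} \E_P \| P - Q_n \|_\cF, \\
\DD(\cP,\cF,R) &\deq \lim_{n \to \infty} \DD_n(\cP,\cF,R),
\end{align*}
where the infimum is over rate-$R$ codes. (The limit exists because concatenation of codes shows that $n\DD_n$ is subadditive.) Theorem~3.2 of \cite{Rag09} is the following statement with $4$ in place of $2$.

\begin{theorem}
\label{thm:II}
For every $R \ge 0$, the pair $(R, 2\DD(\cP,\cF,R))$ is achievable by a Type II scheme.
\end{theorem}

\begin{IEEEproof}
Take a rate-$R$ code that comes within $1/n$ of the infimum defining $\DD_n$, and use the following scheme:
\begin{itemize}
\item \emph{encoder:} send the index of the codeword $\wh{Y}^n(Y^n)$;
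\item \emph{learner:} form $Q_n$ and return $f_{j_n(Q_n)}$.
\end{itemize}
It operates at rate $R$. By (\ref{eq:key}), its expected excess loss is eventually at most $2\DD_n(\cP,\cF,R) + 2/n$. Let $n \to \infty$.
\end{IEEEproof}

\smallskip
Unlike the proof in \cite{Rag09}, this one does not need an optimal code or a nearest point in $\cP$ to exist. If a bound for every $n$ is wanted, the learner can return the first $f_j$ with $Q_n(f_j) \le L^*(\cF,Q_n) + 1/n$. This adds $1/n$ to the right side of (\ref{eq:compare}), so the expected excess loss is at most $2\DD_n(\cP,\cF,R) + 3/n$ for all $n$ and all $P \in \cP$.

Since achievability puts no constraint on the speed of convergence, the rate can be saved by discarding most of the sample. (For earlier work on inference at zero rate, see \cite{HanAma98}.)

\begin{corollary}
\label{cor:zero}
The following hold for Type II schemes.
\begin{enumerate}
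\item[(a)] The pair $(0, 2\DD(\cP,\cF,R))$ is achievable for every $R \ge 0$.
\item[(b)] Suppose that $(\cY,d)$ is a separable metric space with its Borel $\sigma$-algebra, and that there is a constant $K$ with $|f(x,y) - f(x,y')| \le K d(y,y')$ for all $f \in \cF$ and all $x,y,y'$. Then $(0,0)$ is achievable for every $\cP$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $m = \lceil \sqrt{n} \rceil$. For (a), apply the length-$m$ scheme of Theorem~\ref{thm:II} to the first $m$ pairs. This takes at most $mR = o(n)$ bits.

For (b), fix a dense sequence in $\cY$, and let $q_m(y)$ be the point nearest to $y$ among its first $m$ terms, with ties going to the earliest. The encoder sends $q_m(Y_1),\ldots,q_m(Y_m)$ in $m \log m = o(n)$ bits. The learner returns $f_{j_n(Q)}$, where $Q$ is the empirical measure of the pairs $(X_i,q_m(Y_i))$, $i \le m$. Then
\begin{align*}
\E_P \| P - Q \|_\cF &\le \E_P \| P - \emp_{Z^m} \|_\cF \\
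&\quad + \E_P \min\{B, K d(Y,q_m(Y))\}.
\end{align*}
The first integrand tends to zero almost surely by the GC property, and the second by density. Bounded convergence and (\ref{eq:key}) finish the proof.
\end{IEEEproof}

\smallskip
Part (b) covers both examples in \cite{Rag09}: classification with finitely many labels (take the discrete metric and $K = 1$), and regression with squared loss bounded by $B$ (take $K = 2\sqrt{B}$). For general measurable losses, zero excess loss may be out of reach at every rate. In fact, Theorem~\ref{thm:II} can be tight.

\begin{theorem}
\label{thm:sharp}
There are a two-element class $\cF$ and a family $\cP$ such that, for every $R \ge 0$, we have $\DD(\cP,\cF,R) = 1/2$ and no pair $(R,\Delta)$ with $\Delta < 1$ is achievable by a Type II scheme.
\end{theorem}

The proof adapts the classical category argument for the Vitali relation $x - y \in \QQ$. Besides the Baire category theorem, it uses two standard facts \cite[Thms.~8.38 and~24.14]{Kec95}:
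\begin{enumerate}
\item[(i)] Every Borel function $\R \to \R$ has a continuous restriction to some dense $G_\delta$ set.
\item[(ii)] A pointwise limit of a sequence of continuous real functions on a nonempty Polish space has a point of continuity.
\end{enumerate}

\begin{IEEEproof}
Let $\cX = \R$ and $\cY = \R \cup \{*\}$, with their Borel sets, and let $\cP = \{\delta_{(x,y)} : x,y \in \R\}$. Put $\cF = \{f_1,f_2\}$, where $f_2 = 1 - f_1$ and
\[
f_1(x,y) = I_{\{x - y \in \QQ\}} \ \ (y \in \R), \qquad f_1(x,*) = 1/2.
\]
The standing assumptions hold because $\cF$ is finite. The code with the single codeword $(*,\ldots,*)$ shows that $\DD \le 1/2$. Once we rule out every $\Delta < 1$, Theorem~\ref{thm:II} will give $\DD \ge 1/2$.

Suppose that a scheme achieves some $\Delta < 1$. Under $\delta_{(x,y)}$ the sample is constant, and the message is $b_n(y) = e_n(y,\ldots,y)$. Let $a_{n,j}(x)$ be $1$ if the learner returns $f_2$ on message $j$ and inputs $(x,\ldots,x)$, and $0$ otherwise. Set $h_n(x,y) = a_{n,b_n(y)}(x)$. The excess loss equals $|h_n(x,y) - f_1(x,y)|$, which is $0$ or $1$. Hence $h_n \to f_1$ pointwise on $\R^2$.

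By (i) and the Baire category theorem, the countably many functions $a_{n,j}$ and $b_n$ have continuous restrictions to a common dense $G_\delta$ set $C \subset \R$. Replacing $C$ by $\bigcap_{q \in \QQ} (C + q)$, we may assume that $C + \QQ = C$. These restrictions are integer-valued, hence locally constant, so each $h_n$ is continuous on the Polish space $C \times C$. By (ii), the restriction of $f_1$ to $C \times C$ is continuous at some point $(x,y)$. However, $x + \QQ$ and $C \setminus (x + \QQ)$ are both subsets of $C$ that are dense in $\R$, the latter because it is comeager. The function $f_1(x,\cdot)$ equals $1$ on the first and $0$ on the second, a contradiction.
\end{IEEEproof}

\smallskip
Thus the constant $2$ in Theorem~\ref{thm:II} is the best possible for the deterministic schemes considered here and in \cite{Rag09}. We make no such claim for randomized learners, which attain $\Delta = 1/2$ in this example by tossing a coin.

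\end{document}
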